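\documentclass[journal, a4paper, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{Example}{\textbf{Example}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\title{Private Information Delivery with\\ Split but Uncoded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers deliver one of $K$ messages to a user and hide its index. Vaidya and Rajan studied bi-regular systems, in which each message is associated to $L$ servers. They showed that splitting and coding the messages gives capacity $L/N$ at minimum storage, against at most $1/N$ for whole messages. We ask how much of this gain needs coding. Our servers store raw message symbols in a fixed placement, with $r$ copies of a symbol on average. For the complete association, where all $L$-sets of servers carry equally many messages, the capacity at $r=1$ is $1/(N-L+1)$. This is a loss by the factor $G=L(N-L+1)/N$, and the loss disappears if and only if $r\ge G$. For this association we also determine the loss factor to within an additive constant for all $N$, $L$ and $r$, and exactly for $L=2$. Most of the gain is recovered by bounded replication: for every bi-regular association and $r\geq 2$, the loss factor is at most $1+30/\sqrt r$. For the complete association with $N\ge 2L$ and $L\ge 8r$, it is at least $1+1/(512r^2)$. All converses allow nonlinear answers and unlimited shared randomness.
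\end{abstract}

\section{Introduction}
Private information delivery (PID) was formulated by Sun~\cite{Sun}. A group of $N$ servers holds $K$ messages with the same distribution. One message is to be handed to a user, who must learn its content and nothing about its index. For instance, a group of hospitals may want to release a record without indicating whose record it is. If only the holders of the message transmitted, the traffic would reveal where it came from, so other servers must transmit too. The \textit{rate} is the message size divided by the total size of the transmissions, and the \textit{capacity} is the supremum of the achievable rates.

\subsection{Whole Messages~\cite{Sun} and Coded Messages~\cite{VR}}
Let each server have room for $M$ messages. In~\cite{Sun} a server either stores a message entirely or stores none of it. Write $C_{US}$ for the capacity under this rule.

\begin{theorem}[\cite{Sun}]\label{thm:sun}
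With whole messages, $C_{US}\le M/K$. If the placement can be chosen freely, $K/M$ is an integer and $N\ge K/M$, then equality holds.
\end{theorem}

Vaidya and Rajan~\cite{VR} associate each message to $L$ servers, which are the only ones allowed to store information about it. The association is \textit{bi-regular} if all servers have equally many associated messages. A message may be encoded, and the coded symbols are divided among its servers. Write $C_{CS}$ for this capacity.

\begin{theorem}[\cite{VR}]\label{thm:vr}
Every bi-regular association has $C_{CS}=L/N$ at the minimum storage $M=K/N$.
\end{theorem}

At $M=K/N$ the bound of Theorem~\ref{thm:sun} is $1/N$, so the improvement is by a factor $L$.

\subsection{Contributions}
Theorem~\ref{thm:vr} lifts two restrictions at once: messages are split, and they are coded. Which of the two produces the gain? When $L=N$, it is observed in~\cite{VR} that splitting suffices. To answer the question for $L<N$, we study \textit{split storage}, in which servers keep only raw message symbols. Let $r=MN/K$ be the replication factor, and put
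\[
G\triangleq \frac{L(N-L+1)}{N}.
\]
Our schemes work for every bi-regular association. Most of our converses concern the \textit{complete association}, in which all $L$-sets of servers carry equally many messages.
\begin{itemize}
\item At $r=1$ we find the capacity of every bi-regular association. For the complete association it is $1/(N-L+1)$, which is $G$ times smaller than $C_{CS}$. For $N\gg L$, almost the whole gain is then due to coding.
\item The complete association has capacity $L/N$ if and only if $r\ge G$. Thus giving up coding costs exactly the same factor $G$, whether it is paid only in rate or only in storage.
\item Between these points we determine the loss factor of the complete association to within an additive constant, and exactly when $L=2$.
\item Paying in both resources is much cheaper. For every bi-regular association, replication $O(\epsilon^{-2})$ brings the loss factor down to $1+\epsilon$, whatever $N$ and $L$ are. Any such guarantee needs replication $\Omega(\epsilon^{-1/2})$.
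\end{itemize}

\subsection{A motivating example}
\begin{Example}\label{ex:tri}
Take the association of~\cite[Example 1]{VR}, with $K=N=3$ and $L=2$. The messages $a$, $b$ and $c$ are associated to the server pairs $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. Coded storage has capacity $2/3$ at $M=1$.

Without coding, let server 1 store $a$ and $c$, and let server 2 store $b$. Both send the same random string, and the holder of the chosen message adds that message to it. The user takes the sum over $\F_2$. The rate is $1/2$. Rotating the roles of the servers over three parts of the messages balances the storage at $M=1$.

To reach rate $2/3$, take two-bit messages and a shared random bit $u$, and proceed as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Server 1 & Server 2 & Server 3\\ \hline
Storage & $a_1,c_1,c_2$ & $a_2,b_1,b_2$ & $b_1,c_2$\\ \hline
For $a$ & $a_1+u$ & $a_2+u$ & $u$\\
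For $b$ & $u$ & $b_1+b_2+u$ & $b_1+u$\\
For $c$ & $c_1+c_2+u$ & $u$ & $c_2+u$\\ \hline
\end{tabular}
\end{center}
In each case the answers $A_1,A_2,A_3$ are independent uniform bits, and $(A_1+A_3,A_2+A_3)$ is the message. Eight bits are stored for six message bits, so rotation gives $M=4/3$. Theorem~\ref{thm:curve} shows that both schemes are optimal, and that the capacity is $2/(7-3M)$ for $1\le M\le 4/3$.
\end{Example}

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. For a set $B$, the sets $B\cup\{n\}$ and $B\setminus\{n\}$ are written $B+n$ and $B-n$. The $i$th unit vector is $\mathbf e_i$. Entropies are in $q$-ary units.

\section{Problem Setup}
The messages $W_k=(W_{k,1},\dots,W_{k,\ell})$, $k\in[K]$, are independent and uniform on $\F_q^\ell$. We call $i\in[\ell]$ a \textit{position}. Message $W_k$ is associated to a given set $\cN_k\subseteq[N]$ of $L$ servers. Throughout, the association is bi-regular, so every server lies in $d=KL/N$ of the sets $\cN_k$. It is complete if each $L$-subset of $[N]$ equals $\cN_k$ for the same number of indices $k$.

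A \textit{placement} specifies the set $P_{k,i}\subseteq\cN_k$ of servers that store $W_{k,i}$. It is fixed in advance and does not depend on any randomness. The storage of server $n$ is
\[
Z_n=(W_{k,i}: n\in P_{k,i}),
\]
and it may contain at most $M\ell$ symbols. With $r=MN/K$, this implies
\begin{equation}\label{eq:storage}
\frac{1}{K\ell}\sum_{k,i}|P_{k,i}|\le r .
\end{equation}

The rest of the model is that of~\cite{VR}. Server $n$ also holds a random variable $U_n$, which is not charged to its storage. The tuple $\mathbf U=(U_1,\dots,U_N)$ has an arbitrary joint law on a finite set and is independent of the messages. The index $D$ is uniform on $[K]$ and independent of the messages and $\mathbf U$. When $D=k$, server $n$ sends an arbitrary function $A_n^k$ of $(Z_n,U_n)$. With $\mathbf A^k=(A^k_1,\dots,A^k_N)$, correctness and privacy require
\begin{equation}\label{eq:req}
H(W_D\mid \mathbf A^D)=0,\qquad I(D;\mathbf A^D)=0 .
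\end{equation}
The rate is $R=\ell/\sum_n T_n$, where $T_n=H(A_n^D)$.

Let $C_{SS}(r)$ be the supremum of $R$ over all $q$, $\ell$, placements and schemes. The \textit{loss factor} is
\[
\Gamma(r)\triangleq\frac{L/N}{C_{SS}(r)}=\inf\ \frac{L}{N\ell}\sum_{n}T_n .
\]

\subsection*{Restrictions on the Parameters}
Every symbol must be stored somewhere, so $r\ge1$. The converse of~\cite{VR} uses neither the storage limit nor the message length. Hence $\Gamma(r)\ge1$ for all $r$; see also Lemma~\ref{lem:rho}.

\section{Main Results}
A \textit{selection} is a map $\sigma:[K]\to[N]$ with $\sigma(k)\in\cN_k$ for every $k$. Its \textit{width} is the size of its image. A random selection is \textit{balanced} if $\E|\sigma^{-1}(n)|=K/N$ for every $n$. Let $w^*$ be the least expected width of a balanced random selection. This is the value of a finite linear program.

\begin{theorem}\label{thm:min}
Every bi-regular association has
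\[
C_{SS}(1)=1/w^* .
\]
Moreover:
\begin{enumerate}
\item[(a)] $w^*\le N-L+1$. The complete association attains equality, and so has $\Gamma(1)=G$.
\item[(b)] $\Gamma(1)=1$ if and only if some random set of servers always meets each $\cN_k$ exactly once and contains each server with probability $1/L$.
\end{enumerate}
\end{theorem}

For $L=2$, condition (b) says that the graph with edges $\cN_k$ is bipartite. The next theorem gives the other end of the trade-off.

\begin{theorem}\label{thm:full}
Every bi-regular association has $C_{SS}(r)=L/N$ for $r\ge G$. The complete association has $C_{SS}(r)<L/N$ for $1\le r<G$.
\end{theorem}

For an integer $0\le c\le N$, let
\[
\mu(c)=\binom{N-c}{L}\Big/\binom NL
\]
be the probability that a random $L$-set misses $c$ given servers. Extend $\mu$ to $[0,N]$ by linear interpolation. It is nonincreasing and convex, because $\mu(c)-\mu(c+1)=\binom{N-c-1}{L-1}/\binom NL$ at integers. Let $c(r)$ be the least real $c\ge0$ with $\mu(c)\le r-1$, and put
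\[
\gamma(r)\triangleq \frac LN\,c(r).
\]
Then $\gamma(1)=G$, and $\gamma(r)=0$ for $r\ge2$. Since $\mu(c)\le e^{-cL/N}$ at integers, $\gamma(r)\le 1+\ln\frac1{r-1}$ for $1<r\le2$.

\begin{theorem}\label{thm:curve}
For the complete association and every $r\ge 1$,
\[
\gamma(r)\le\Gamma(r)\le\gamma(r)+12 .
\]
If $L=2$ and $1\le r\le G$, then
\[
\Gamma(r)=\gamma(r)+r-1 .
\]
In both statements the upper bound on $\Gamma(r)$ holds for every bi-regular association.
\end{theorem}

\begin{theorem}\label{thm:approach}
For every bi-regular association and $r\ge2$,
\[
\Gamma(r)\le 1+\frac{30}{\sqrt r}.
\]
For the complete association with $N\ge2L$ and $1\le r\le L/8$,
\[
\Gamma(r)\ge 1+\frac1{512\,r^2}.
\]
\end{theorem}

The schemes are given in Section~\ref{sec:scheme} and the converses in Section~\ref{sec:converse}.

\textbf{Remark:} The exponents in Theorem~\ref{thm:approach} do not match. The theorem shows that the worst-case excess loss decays polynomially in $r$, and we leave the exact exponent open. We have not optimized the constants.

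\section{Comparison with Previous Work}
The following table compares the capacities of the three kinds of storage on the complete association, at equal memory.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Whole~\cite{Sun} & Split & Coded~\cite{VR}\\ \hline
$r=1$ & $\le 1/N$ & $1/(N-L+1)$ & $L/N$\\
$r=2$ & $\le 2/N$ & $\ge L/(12N)$ & $L/N$\\
$r=G$ & $\le G/N$ & $L/N$ & $L/N$\\ \hline
\end{tabular}
\end{center}
Take $N=100$ and $L=10$. At minimum storage, splitting gives rate $1/91$ and coding gives $1/10$. Matching the coded rate takes $9.1$ times the memory. However, \eqref{eq:raw} below with $c=20$ shows that $1.9$ times the memory already reduces the loss factor from $9.1$ to at most $2.1$.

Unlike $C_{CS}$, the capacity $C_{SS}$ depends on the shape of the association. In the six-server example of~\cite[Section V]{VR}, each $\cN_k$ is $\{1,2,3\}$ or $\{4,5,6\}$. The set $\{j,j+3\}$, with $j$ uniform on $[3]$, satisfies Theorem~\ref{thm:min}(b). So that example needs no coding, while the triangle of Example~\ref{ex:tri} does.

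Our schemes turn the replication factor into a locality parameter of an erasure code. It is the average number of nodes read to recover one data symbol when only a random set of $L$ nodes is available. This is in the spirit of locally decodable codes~\cite{KT}. It differs from repair locality~\cite{GHSY,AD} and its average~\cite{SKA}, which are measured with all other nodes available. In particular, repair locality of order $\log(1/\epsilon)$ suffices to come within $\epsilon$ of erasure capacity~\cite{MCW}, whereas Theorem~\ref{thm:approach} forces a power of $1/\epsilon$.

Several of our tools are borrowed. Masking by a random codeword and decoding by a syndrome come from~\cite{Sun,VR}. Nested parity groups appear in pyramid codes~\cite{HCL}. Spreading short coded blocks over the nodes goes back to~\cite{AEL}, and passing rare failures to larger blocks is used in local source coding~\cite{VT}. The converses use the dual of an entropy polymatroid; see~\cite{Kaced} for this operation. Lemma~\ref{lem:count} is a dual form of a known lower bound on the number of bases of a paving matroid; see~\cite{MNRV} for such bounds. We prove everything that we use from these tools.

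\section{Achievable Scheme}\label{sec:scheme}
We begin with an interior point of the trade-off. We then give a general construction and the matrices to which it is applied.

\subsection{Example}
Let $N=4$, $L=2$ and $K=6$, with one message for each pair of servers. A message has $12$ symbols $W(e,j)\in\F_5$, indexed by a pair $e\subset[4]$ and $j\in\{0,1\}$. Server $n$ sends six symbols $A_n(e,j)$ with $e\ni n$, and one more symbol $B_n$. The user computes
\begin{equation}\label{eq:exdec}
\sum_{n\in e}A_n(e,j)+\sum_{n=1}^4 n^jB_n\quad\text{for each }(e,j).
\end{equation}

Consider the message associated to $\{1,2\}$; the others are treated alike. Both servers store $y_j=W(\{3,4\},j)$ for $j=0,1$. They solve $B_1+B_2=y_0$ and $B_1+2B_2=y_1$. Every other symbol $W(e,j)$ is stored at one server $n\in e\cap\{1,2\}$, five symbols at each, and this server sets $A_n(e,j)=W(e,j)-y_j$. All remaining entries are zero. Finally, the servers add a shared uniform vector from the kernel of the map~\eqref{eq:exdec}.

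The user receives $28$ independent uniform symbols and recovers the message. Thus $R=3/7$ and $r=14/12=7/6$. By Theorem~\ref{thm:curve}, this rate is optimal.

\subsection{General Description}\label{sec:general}
Let $\mathbf H$ be a matrix over $\F_q$ with $\ell$ rows. Assign each column to a server, and let server $n$ own $T_n$ columns. Suppose that, for all $k$ and $i$, the vector $\mathbf e_i$ is in the span of the columns owned by $P_{k,i}$. Choose a vector $\mathbf v_{k,i}$ supported on these columns with $\mathbf H\mathbf v_{k,i}=\mathbf e_i$.

Let $\mathbf U$ be uniform on $\ker\mathbf H$, and let $U_n$ consist of its coordinates owned by server $n$. To deliver $W_k$, each server sends its coordinates of
\[
\mathbf A^k=\mathbf U+\sum_{i=1}^{\ell}W_{k,i}\,\mathbf v_{k,i}.
\]
Server $n$ needs $W_{k,i}$ only if $n\in P_{k,i}$, so it can compute its answer.

\subsection*{Proof of Correctness}
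For every $k$ we have $\mathbf H\mathbf A^k=\sum_iW_{k,i}\mathbf e_i=W_k$. \hfill\qedsymbol

\subsection*{Proof of Privacy}
Given $W_k=w$, the vector $\mathbf A^k$ is uniform on the coset $\{\mathbf a:\mathbf H\mathbf a=w\}$. Since $W_k$ is uniform, $\mathbf A^k$ is uniform on the whole space, for every $k$. Hence it is independent of $D$, and $H(A_n^D)=T_n$. \hfill\qedsymbol

\subsection{Minimum Storage}\label{sec:minach}
Order the servers uniformly at random, and let $\sigma(k)$ be the first member of $\cN_k$. Each member is chosen with probability $1/L$, so $\sigma$ is balanced. The last $L-1$ servers are never chosen. Thus the linear program is feasible and $w^*\le N-L+1$.

The program has a rational optimal solution. Write it as the uniform distribution on a list $\sigma_1,\dots,\sigma_\ell$. Give a column $\mathbf e_i$ to each server in the image of $\sigma_i$, and put $P_{k,i}=\{\sigma_i(k)\}$. Each server stores $K\ell/N$ symbols, and there are $w^*\ell$ columns. Therefore $C_{SS}(1)\ge1/w^*$.

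\subsection{Schemes for All Associations}
A \textit{design} consists of a matrix with $\ell$ rows, an assignment of its columns to servers, and a set $P(S,i)\subseteq S$ for each $L$-set $S$ and position $i$. For each pair $(S,i)$, either $\mathbf e_i$ is in the span of the columns owned by $P(S,i)$, or the pair is declared \textit{failed} and $P(S,i)=S$. Put $p=L/N$. A design has three parameters:
\begin{itemize}
\item its \textit{cost} $\kappa$ is $p/\ell$ times the number of columns;
\item its \textit{locality} $\lambda$ is the average of $|P(S,i)|$;
\item its \textit{failure rate} $\varphi$ is the fraction of failed pairs.
\end{itemize}
Under a block-diagonal sum of designs, these parameters are averaged with weights proportional to the numbers of rows. So a random design with fixed $q$ and $\ell$, finitely many outcomes and rational probabilities yields a design whose parameters are the expected ones.

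\begin{lemma}\label{lem:design}
If a design has parameters $(\kappa,\lambda,\varphi)$, then every bi-regular association has $\Gamma(r)\le\kappa+\varphi$ for all $r\ge\lambda$.
\end{lemma}
\begin{proof}
Relabel the servers in all $N!$ ways, take $L$ copies of each resulting design, and form the block-diagonal sum. Let it have $\ell'$ rows. By symmetry, each $S$ has exactly $\varphi\ell'$ failed positions, and this number is a multiple of $L$. Also, each $n\in S$ belongs to $P(S,i)$ for exactly $\lambda\ell'/L$ positions.

Over a large extension field, append a Cauchy matrix with $\ell'$ rows and $N\varphi\ell'/L$ columns. Divide the new columns equally among the servers. The old columns of $S$ span the unit vectors of its non-failed positions. Its $\varphi\ell'$ new columns, restricted to its failed rows, form a square Cauchy matrix, which is invertible. Hence the columns of $S$ now span every unit vector.

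Apply Section~\ref{sec:general} with $P_{k,i}=P(\cN_k,i)$. Each server stores $d\lambda\ell'/L=\lambda K\ell'/N$ symbols, and there are $(\kappa+\varphi)\ell'/p$ columns.
\end{proof}

The simplest design has $\ell=1$ and gives the column $(1)$ to $c$ servers. A set $S$ that contains one of them reads it, and every other set fails. Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:raw}
\Gamma\big(1+(L-1)\mu(c)\big)\le pc+\mu(c).
\end{equation}
For $c=1$ we have $\mu(1)=1-p$, so $\Gamma(G)\le 1$. This proves the first part of Theorem~\ref{thm:full}.

Mixing two consecutive integers extends~\eqref{eq:raw} to rational $c$. Let $L=2$ and $r\le G$, so that $\mu(c(r))=r-1$. Letting rational $c\ge c(r)$ tend to $c(r)$ gives $\Gamma(r)\le\gamma(r)+r-1$, as required in Theorem~\ref{thm:curve}.

\subsection{Bounded Replication}
For large $L$, storing a failed symbol at all $L$ servers is expensive. The next design first tries a small group of positions, and doubles the group whenever the attempt fails.

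\begin{lemma}\label{lem:tree}
For every integer $g\ge1$ there are designs with $\kappa\le1+8/\sqrt g$, $\lambda\le7g$ and arbitrarily small $\varphi$.
\end{lemma}
\begin{proof}
Put $\theta=g^{-1/2}$, $\beta=p(1-e^{-\theta})$ and
\[
m_0=\lceil\theta g/\beta\rceil,\qquad m=\lceil(\ln12)/\beta\rceil .
\]
Take a complete binary tree of height $J$, where $2^{J+1}g\ge L$. Place $g$ positions at each leaf, so that $\ell=2^Jg$. For a node $v$, let $V_v$ be the coordinate subspace of the positions under $v$.

\textit{Construction.} Each leaf $v$ receives $m_0$ columns from $V_v$, and each internal node $v$ receives $m$ columns from $V_v$. Choose the columns one at a time, from the leaves upward. Each column of $v$ is chosen outside all proper subspaces of $V_v$ that are spanned by earlier columns. This is possible when $q$ exceeds the number of subsets of the columns. Assign the columns to independent, uniformly random servers.

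Fix an $L$-set $S$, and let $Y_v$ count the columns of $v$ owned by $S$. These counts are independent binomial variables with success probability $p$. Define
\[
\delta_v=\begin{cases}(g-Y_v)^+&\text{if $v$ is a leaf},\\
(\delta_{v'}+\delta_{v''}-Y_v)^+&\text{if $v$ has children $v',v''$}.\end{cases}
\]
The columns at or below $v$ that are owned by $S$ span a subspace of codimension $\delta_v$ in $V_v$. This follows by induction, since each column of $v$ lowers a positive codimension by one.

For a position $i$, take the lowest node $v$ on the path from its leaf to the root with $\delta_v=0$. If $v$ has height $j$, then $S$ owns a basis of $V_v$ consisting of $2^jg$ columns. Let $P(S,i)$ be the set of their owners. If there is no such node, declare the pair failed; then $|P(S,i)|=L\le2^{J+1}g$. Let $\pi_j=\Pr(\delta_v>0)$ for $v$ of height $j$. Since $2^j=1+\sum_{t<j}2^t$, the expected parameters satisfy
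\begin{equation}\label{eq:loc}
\lambda\le g\Big(1+\sum_{j=0}^J2^j\pi_j\Big),\qquad\varphi\le\pi_J .
\end{equation}

\textit{Locality.} Let $a_j=\E e^{\theta\delta_v}-1$ for $v$ of height $j$. At a leaf,
\[
a_0\le\E e^{\theta(g-Y_v)}=e^{\theta g}(1-\beta)^{m_0}\le1 .
\]
Let $v$ have height $j\ge1$, put $\Sigma=\delta_{v'}+\delta_{v''}$, and assume $a_{j-1}\le1$. Independence gives
\[
\E(e^{\theta\Sigma}-1)=(1+a_{j-1})^2-1\le3a_{j-1}.
\]
We also have $e^{\theta\delta_v}-1\le e^{-\theta Y_v}(e^{\theta\Sigma}-1)$ and $\E e^{-\theta Y_v}=(1-\beta)^m\le1/12$. Hence $a_j\le a_{j-1}/4$, and by induction $a_j\le4^{-j}$.

Next, $\delta_v>0$ means $\Sigma\ge Y_v+1$. A binomial variable satisfies $\E\frac1{Y_v+1}\le\frac1{(m+1)p}$. Since $\theta mp\ge m\beta\ge\ln12>2.4$, for $j\ge 1$ we get
\[
\pi_j\le\E\frac{\Sigma}{Y_v+1}\le\frac{\E(e^{\theta\Sigma}-1)}{\theta mp}\le\frac{3a_{j-1}}{2.4}\le5\cdot4^{-j}.
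\]
Now~\eqref{eq:loc} gives $\lambda\le g(1+1+5)=7g$, and $\varphi\to0$ as $J\to\infty$.

\textit{Cost.} There are fewer internal nodes than leaves, and $1-e^{-\theta}\ge\theta/(1+\theta)$. Therefore
\begin{align*}
\kappa\le\frac{p(m_0+m)}g&\le\frac{\theta g+\ln 12}{g(1-e^{-\theta})}+\frac2g\\
&\le(1+\theta)(1+2.5\,\theta)+2\theta^2\le1+8\theta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the bound $\Gamma(r)\le\gamma(r)+12$]
Start from Lemma~\ref{lem:tree} with $g=1$, so that $\kappa\le9$ and $\lambda\le7$. Choose a uniform set of $c$ servers. Independently, draw $b=\lceil(\ln6)/p\rceil$ uniform servers with replacement. Give all the unit columns to each chosen server. If $S$ contains a chosen server, replace $P(S,i)$ by that single server.

Each $S$ misses the chosen servers with probability $\mu(c)(1-p)^b\le\mu(c)/6$. So the new locality is at most $1+\mu(c)$. The new cost is at most $9+pc+pb<pc+12$, and the failure rate does not increase. Mixing consecutive integers extends this to rational $c$. Apply Lemma~\ref{lem:design} with $c\ge c(r)$, and let $\varphi\to0$ and $c\to c(r)$.
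\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approach}]
For $r\ge7$, take $g=\lfloor r/7\rfloor\ge r/14$. Lemmas~\ref{lem:design} and~\ref{lem:tree} give $\Gamma(r)\le1+8\sqrt{14/r}\le1+30/\sqrt r$. For $2\le r<7$ we have $\gamma(r)=0$, so $\Gamma(r)\le12<1+30/\sqrt7$.
\end{proof}

\section{Proofs of the Converse Bounds}\label{sec:converse}
Fix any scheme with split storage. By~\eqref{eq:req}, the law of $\mathbf A^k$ does not depend on $k$, and a single decoding function maps $\mathbf A^k$ to $W_k$ for every $k$. Hence the law of $(\mathbf A^k,W_k)$ does not depend on $k$. Let $(A_1,\dots,A_N,X_1,\dots,X_\ell)$ have this law.

A nonlinear scheme has no matrix $\mathbf H$, but it has a substitute for the rank of a set of columns. Represent position $i$ by a new element $x_i$, and let $\Omega=[N]\cup\{x_1,\dots,x_\ell\}$. Put $\xi_n=A_n$ and $\xi_{x_i}=X_i$. For $Q\subseteq\Omega$ define
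\[
\rho(Q)=\frac1\ell\Big(\sum_{e\in Q}H(\xi_e)-H(\xi_Q\mid\xi_{\Omega\setminus Q})\Big).
\]
Write $\rho(Q'\mid Q)=\rho(Q'\cup Q)-\rho(Q)$. For a set $B$ of servers, put
\[
\cl(B)=\{x_i:\rho(x_i\mid B)=0\}.
\]

\begin{lemma}\label{lem:rho}
The function $\rho$ is monotone and submodular, and $\rho(\emptyset)=0$. In addition:
\begin{enumerate}
\item[(a)] $\rho(I)=|I|/\ell$ for every set $I$ of positions;
\item[(b)] $|\cl(n)|\le\ell\rho(n)\le T_n$ for every server $n$;
\item[(c)] $x_i\in\cl(B)$ whenever $B\supseteq P_{k,i}$ for some $k$; consequently $P_{k,i}\neq\emptyset$ and $\rho(\cN_k)\ge1$;
\item[(d)] for all sets $B,B'$ of servers,
\begin{multline*}
\rho(B)+\rho(B')-\rho(B\cup B')-\rho(B\cap B')\\
\ge\rho\big(\cl(B)\cap\cl(B')\mid B\cap B'\big).
\end{multline*}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ell\rho(Q)=\sum_{e\in Q}H(\xi_e)+H(\xi_{\Omega\setminus Q})-H(\xi_\Omega)$, which is submodular in $Q$. For $e\notin Q$,
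\begin{equation}\label{eq:marg}
\ell\rho(e\mid Q)=I(\xi_e;\xi_{\Omega\setminus(Q+e)})\ge0 .
\end{equation}
So $\rho$ is monotone. It follows that $\cl$ is monotone and that $\rho(B\cup\cl(B))=\rho(B)$.

Part (a) holds because the answers determine every $X_i$. Part (b) follows from $\rho(\cl(n))\le\rho(n)$ and the definition of $\rho$.

For (c), evaluate~\eqref{eq:marg} with $e=x_i$ and $Q=P_{k,i}$ under the law of $(\mathbf A^k,W_k)$. The answers from outside $P_{k,i}$ are functions of $\mathbf U$ and of message symbols other than $W_{k,i}$. Together with the other symbols of $W_k$, they are independent of $W_{k,i}$. Hence $\rho(x_i\mid P_{k,i})=0$. The two consequences follow from (a).

Part (d) is submodularity applied to $B\cup\cl(B)$ and $B'\cup\cl(B')$.
\end{proof}

Summing $\rho(\cN_k)\ge1$ over $k$ gives $d\sum_nT_n\ge K\ell$. This is the bound $\Gamma\ge1$ of~\cite{VR}.

\subsection{Small Replication}
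Let $c_i$ be the number of servers $n$ with $x_i\in\cl(n)$, and let $\bar c$ be the average of the $c_i$. Lemma~\ref{lem:rho}(b) gives
\begin{equation}\label{eq:cbar}
\sum_nT_n\ge\ell\,\bar c .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Let $r=1$. By~\eqref{eq:storage}, each $P_{k,i}$ is a singleton $\{\sigma_i(k)\}$, and every server is full. So $\sigma_i$, with $i$ uniform, is a balanced random selection. By Lemma~\ref{lem:rho}(c), $c_i$ is at least the width of $\sigma_i$. Now~\eqref{eq:cbar} gives $R\le1/w^*$, which matches Section~\ref{sec:minach}.

In the complete association, the image of a selection meets every $L$-set. It therefore has at least $N-L+1$ elements. With Section~\ref{sec:minach}, this proves (a).

For (b), let $\sigma$ have image $B$. Then $d|B|=\sum_k|B\cap\cN_k|\ge K$. Thus $|B|\ge N/L$, with equality exactly when $B$ meets each $\cN_k$ once. Any set $B$ with this property determines a selection with image $B$. For that selection, $|\sigma^{-1}(n)|$ is $d$ if $n\in B$ and $0$ otherwise. Balance then says that $\Pr(n\in B)=1/L$.
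\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:curve}]
A fraction $\mu(c_i)$ of the sets $\cN_k$ contain no server $n$ with $x_i\in\cl(n)$. For these $k$, Lemma~\ref{lem:rho}(c) gives $|P_{k,i}|\ge2$. By~\eqref{eq:storage} and convexity,
\[
r\ge1+\frac1\ell\sum_i\mu(c_i)\ge1+\mu(\bar c).
\]
Hence $\bar c\ge c(r)$, and~\eqref{eq:cbar} gives $\Gamma(r)\ge\gamma(r)$.

Now let $L=2$. For distinct servers $n$ and $n'$, Lemma~\ref{lem:rho} gives
\[
T_n+T_{n'}\ge\ell+|\cl(n)\cap\cl(n')| .
\]
Averaging over all pairs yields
\[
\frac2{N\ell}\sum_nT_n\ge\frac1\ell\sum_i\bigg(1+\binom{c_i}2\Big/\binom N2\bigg).
\]
By inclusion and exclusion, the summand is $\psi(c_i)$, where $\psi(c)=2c/N+\mu(c)$. The function $\psi$ is the linear interpolation of $1+\binom c2/\binom N2$, so it is convex and nondecreasing. The right side is therefore at least $\psi(\bar c)\ge\psi(c(r))=\gamma(r)+r-1$.
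\end{proof}

\subsection{The Replication Needed for Full Rate}
\begin{lemma}\label{lem:count}
Let $1\le L\le N$. Let $\cF$ be a family of subsets of an $N$-set that contains all the $L$-sets and does not contain $\emptyset$. Suppose that $B\cap B'\in\cF$ whenever $B,B'\in\cF$ and $|B\cup B'|\le L$. Then at least $\binom{N-1}{L-1}$ sets of size $L-1$ are not in $\cF$.
\end{lemma}
\begin{proof}
For $L=1$, the empty set is such a set. For $L=N$, the $(N-1)$-sets cannot all be in $\cF$, since their intersection is empty.

Let $1<L<N$, and use induction on $N$. The family cannot contain two distinct singletons, so choose $n$ with $\{n\}\notin\cF$. On the other $N-1$ elements, the family $\{B:B\in\cF\}$ satisfies the hypotheses with parameter $L$. The family $\{B:B+n\in\cF\}$ satisfies them with parameter $L-1$. These account for the missing sets without and with $n$, respectively. The total is at least $\binom{N-2}{L-1}+\binom{N-2}{L-2}=\binom{N-1}{L-1}$.
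\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:full}]
Suppose that $\Gamma(r)=1$. Take a sequence of schemes with replication factor $r$ whose rates tend to $L/N$. Their message lengths may grow, so we first pass to a fixed ground set.

Call $\tau=(P_{k,i})_{k\in[K]}$ the \textit{type} of position $i$, and write $\tau_k$ for its $k$th entry. There are finitely many possible types. In each scheme, treat the set of all positions of one type, possibly empty, as a single element. Then $\rho$ becomes a function on the subsets of a fixed finite set of servers and types. Its values are at most $1+1/R$. Along a subsequence it converges to a monotone submodular function $\hat\rho$. By Lemma~\ref{lem:rho} and~\eqref{eq:storage},
\begin{gather}
\sum_n\hat\rho(n)\le\frac NL,\qquad\hat\rho(S)\ge1\ \text{ if }|S|=L,\label{eq:lim1}\\
\sum_\tau\hat\rho(\tau)=1,\qquad\sum_\tau\hat\rho(\tau)\,\frac1K\sum_k|\tau_k|\le r,\label{eq:lim2}
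\end{gather}
where $S$ ranges over sets of servers. Also $\hat\rho(\tau\mid\tau_k)=0$ for all $\tau$ and $k$.

Average the inequalities $1\le\hat\rho(S)\le\sum_{n\in S}\hat\rho(n)$ over the $L$-sets. By~\eqref{eq:lim1}, all of them are equalities. Subadditivity then gives
\begin{equation}\label{eq:modular}
\hat\rho(B)=\sum_{n\in B}\hat\rho(n)\quad\text{for }B\subseteq[N],\ |B|\le L .
\end{equation}

Fix a type with $\hat\rho(\tau)>0$, and let
\[
\cF=\{B\subseteq[N]:\hat\rho(\tau\mid B)=0\}.
\]
This family is closed under taking supersets. It contains every $\tau_k$, and hence every $L$-set. It does not contain $\emptyset$. If $B,B'\in\cF$ and $|B\cup B'|\le L$, then submodularity and~\eqref{eq:modular} give
\begin{align*}
\hat\rho\big((B\cap B')+\tau\big)&\le\hat\rho(B)+\hat\rho(B')-\hat\rho(B\cup B')\\
&=\hat\rho(B\cap B').
\end{align*}
So Lemma~\ref{lem:count} applies to $\cF$.

If $B\notin\cF$ and $\cN_k=B+n$, then $n\in\tau_k$, since otherwise $\tau_k\subseteq B$. Each $(L-1)$-set has $N-L+1$ extensions to an $L$-set. Therefore
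\[
\frac1K\sum_k|\tau_k|\ge(N-L+1)\binom{N-1}{L-1}\Big/\binom NL=G .
\]
Now~\eqref{eq:lim2} gives $r\ge G$.
\end{proof}

\subsection{The Loss under Bounded Replication}
When $r$ is small, sets of somewhat fewer than $L$ servers already have most positions in their closure. We show that this forces dependence among the servers, as measured by $\rho$.

Let $B$ be a uniform $s$-set of servers, $n$ a uniform server outside $B$, and $i$ an independent uniform position. Define
\begin{gather*}
\Delta_s=\E\,\rho(n\mid B),\qquad f_s=\Pr\big(x_i\notin\cl(B)\big),\\
\alpha_s=\E\,\rho\big(\cl(B+n)\mid B\big).
\end{gather*}
Both $\Delta_s$ and $f_s$ are nonincreasing in $s$.

\begin{lemma}\label{lem:alpha}
For $0\le s\le N-1$,
\[
\alpha_s\ge\frac{1-f_{s+1}}{s+1}-(\Delta_0-\Delta_s).
\]
\end{lemma}
\begin{proof}
Let $Q$ be a set of $s+1$ servers, and put $I=\cl(Q)$. Let $Q_{<n}$ consist of its members smaller than $n$. Since $\rho(I\mid Q)=0$, telescoping gives
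\begin{align*}
\rho(I)&=\sum_{n\in Q}\big[\rho(n\mid Q_{<n})-\rho(n\mid Q_{<n}\cup I)\big]\\
&\le\sum_{n\in Q}\big[\rho(n)-\rho(n\mid(Q-n)\cup I)\big]\\
&=\sum_{n\in Q}\big[\rho(n)-\rho(n\mid Q-n)+\rho(I\mid Q-n)\big].
\end{align*}
Averaging over $Q$ yields $1-f_{s+1}\le(s+1)(\Delta_0-\Delta_s+\alpha_s)$.
\end{proof}

\begin{lemma}\label{lem:drop}
If $0\le s\le N-2$ and $f_s\le1/4$, then
\[
\Delta_s-\Delta_{s+1}\ge\alpha_s\Big(4\alpha_s-\frac1{N-s}\Big).
\]
\end{lemma}
\begin{proof}
Fix an $s$-set $B$. For $n\notin B$, put $I_n=\cl(B+n)$. If $x_i\in I_n$, let
\[
w_{n,i}=\ell\,\rho\big(x_i\mid B\cup(I_n\cap\{x_1,\dots,x_{i-1}\})\big),
\]
and otherwise let $w_{n,i}=0$. These weights lie in $[0,1]$ and vanish when $x_i\in\cl(B)$. They satisfy $\sum_iw_{n,i}=\ell\rho(I_n\mid B)$.

Let $n,n'$ be distinct servers outside $B$. Lemma~\ref{lem:rho}(d), followed by the chain rule and submodularity, gives
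\begin{align*}
\rho(n\mid B)-\rho(n\mid B+n')&\ge\rho(I_n\cap I_{n'}\mid B)\\
&\ge\frac1\ell\sum_{i:\,x_i\in I_n\cap I_{n'}}w_{n,i}\\
&\ge\frac1\ell\sum_iw_{n,i}\,w_{n',i}.
\end{align*}
Put $w_i=\sum_nw_{n,i}$ and $t=N-s$. Note that $\sum_{n\ne n'}w_{n,i}w_{n',i}\ge w_i^2-w_i$. Sum over the ordered pairs $(n,n')$ and average over $B$. This gives
\[
t(t-1)(\Delta_s-\Delta_{s+1})\ge\E w_i^2-\E w_i ,
\]
with expectations over $B$ and $i$.

We have $\E w_i=t\alpha_s$ and $\Pr(w_i>0)\le f_s\le1/4$. By the Cauchy--Schwarz inequality, $\E w_i^2\ge4t^2\alpha_s^2$. Since $\Delta_s\ge\Delta_{s+1}$, we may replace $t(t-1)$ by $t^2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:approach}]
Write $\frac L{N\ell}\sum_nT_n=1+\epsilon$. Lemma~\ref{lem:rho}(b) gives $L\Delta_0\le1+\epsilon$. The sum $\sum_{s<L}\Delta_s$ is the average of $\rho$ over the $L$-sets, so it is at least $1$. Hence
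\begin{equation}\label{eq:area}
\epsilon\ge\sum_{s=0}^{L-1}(\Delta_0-\Delta_s).
\end{equation}

For $s\le L$, a uniform $s$-set $B$ can be drawn by choosing $k$ uniformly and deleting $L-s$ random servers from $\cN_k$. If no server of $P_{k,i}$ is deleted, then $x_i\in\cl(B)$. The union bound and~\eqref{eq:storage} give
\begin{equation}\label{eq:fs}
f_s\le r(L-s)/L .
\end{equation}

Let $u=\lfloor L/(8r)\rfloor$. Then $1\le u\le L/8$ and $u\ge L/(16r)$. Put $z=\Delta_0-\Delta_{L-u}$. We claim that $z\ge u/(2L^2)$.

This is clear if $z\ge1/(4L)$, so assume that $z<1/(4L)$. Consider the $u$ integers $s$ with $L-2u\le s<L-u$. By~\eqref{eq:fs}, $f_{s+1}\le f_s\le1/4$. Lemma~\ref{lem:alpha} gives
\[
\alpha_s\ge\frac3{4L}-z\ge\frac1{2L}.
\]
Since $N-s\ge L$, Lemma~\ref{lem:drop} gives $\Delta_s-\Delta_{s+1}\ge1/(2L^2)$. Summing over these $s$ proves the claim.

Each of the last $u$ terms in~\eqref{eq:area} is at least $z$, and the other terms are nonnegative. Therefore
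\[
\epsilon\ge uz\ge\frac{u^2}{2L^2}\ge\frac1{512\,r^2}.\qedhere
\]
\end{proof}

\textbf{Remark:} A large loss at minimum storage requires many messages per server: every bi-regular association has $\Gamma(1)\le1+\ln d$. If $\ln d\ge L$, this follows from $G\le L$. Otherwise we use the standard random transversal argument~\cite{Alon}. Mark each server independently with probability $(\ln d)/L$. Let $\sigma(k)$ be a uniform marked member of $\cN_k$, or a uniform member if none is marked. This selection is balanced, and its expected width is at most $(N/L)\ln d+K/d=(N/L)(1+\ln d)$. Theorem~\ref{thm:min} gives the bound.

\end{document}
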